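# THE CRITICAL SMOOTHNESS FOR THE ASYMPTOTIC EXPANSION OF BOUNDED FUNCTIONS OF LONG-MEMORY MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

Consider $X_n=\sum_{j\ge1}a_j\varepsilon_{n-j}$, with iid, centered, nondegenerate innovations having four moments and coefficients regularly varying of index $-\beta$, $1/2<\beta<1$. Although $X_n$ always has an infinitely differentiable density, we show that the Ho–Hsing expansion of $\sum_{n\le N}K(X_n)$ can fail for a bounded Hölder function $K$, and we find the exact threshold. Fix an integer-valued innovation law, $1\le p<(2\beta-1)^{-1}$ and $0\le\delta<1/2$. The expansion of order $p$ holds for all bounded $s$-Hölder functions and all coefficients $a_j=j^{-\beta}(1+o(j^{-\delta}))$ if and only if
$$s>\frac{p(2\beta-1)(1-2\delta)}{4(\beta+\delta)}.$$
Sufficiency does not require integer values. At or below the threshold, a single normalized remainder can have every probability law as a subsequential limit. If $a_j=j^{-\beta}(1+O(j^{-1/2}))$, the expansion holds for all bounded Borel $K$. If this tolerance is enlarged by any factor tending to infinity, then, for integer-valued innovations, the law of large numbers for a bounded continuous $K$ can be arbitrarily slow.

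*Key words and phrases.* Asymptotic expansion, discrete innovations, Hölder function, long-range dependence, power rank.

## 1. Introduction

Throughout, $\{\varepsilon_i\}$ is an iid sequence with law $G$, mean zero and $0<E\varepsilon_0^4<\infty$. The coefficients are $a_j=j^{-\beta}L(j)$, $j\ge1$, where $\beta\in(1/2,1)$ and $L$ is slowly varying, and we set $a_j=0$ for $j\le0$. Put
$$X_n=\sum_{j\ge1}a_j\varepsilon_{n-j},\qquad U_{n,r}=\sum_{1\le j_1<\dots<j_r}\prod_{l=1}^r a_{j_l}\varepsilon_{n-j_l},\qquad Y_{N,r}=\sum_{n=1}^NU_{n,r},\tag{1.1}$$
with $U_{n,0}=1$. Let $\sigma_{N,r}^2=\operatorname{Var}(Y_{N,r})$, let $F$ be the law of $X_n$, and write $K_\infty(x)=EK(x+X_0)$. This paper concerns the expansion
$$\sum_{n=1}^NK(X_n)=\sum_{r=0}^pK_\infty^{(r)}(0)Y_{N,r}+o(N^{-\lambda}\sigma_{N,p})\quad\text{a.s. for some }\lambda>0,\tag{1.2}$$
where $1\le p<(2\beta-1)^{-1}$. Section 2 states our counterexamples and the matching upper bounds, and explains informally where the critical exponent comes from. Section 3 draws the consequences for central and noncentral limit theorems, and Section 4 those for empirical distribution and characteristic functions. The proofs are in Section 5.

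Ho and Hsing (1996) proved (1.2) uniformly over indicators of half-lines when $G$ has $p+3$ well-behaved derivatives. In their Remark 2.3 they conjectured that this condition on $G$ could be dropped or weakened. In their Section 4 they proposed (1.2) for general $K$, under regularity conditions left unspecified, and suggested that smoothness of $F$ can replace smoothness of $K$. Under our standing assumptions $F$ is always infinitely differentiable, and so is $K_\infty$ for every bounded Borel $K$ (Lemma 5.4). Taken together, the two suggestions thus lead one to expect (1.2) for every bounded $K$ and every $G$.

The long-memory results known to us require regularity of $K$ or of $G$. Surgailis (1983) and Avram and Taqqu (1987) treat entire functions and polynomials. Ho and Hsing (1997) and Wu (2003, 2006) need $K$ to become differentiable after convolution with finitely many innovations. Giraitis, Koul and Surgailis (1996) and Koul and Surgailis (1997) work with the condition
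$$|Ee^{it\varepsilon_0}|\le C(1+|t|)^{-c}\quad\text{for some }c>0.\tag{1.3}$$
This condition remains in use in recent work on related problems, such as Xiong, Xu and Yu (2025) and Scheffel, Oesting and Stupfler (2025). In the negative direction, Surgailis (2004) found stable limits for bounded $K$. These are caused by heavy-tailed innovations with infinite fourth moment.

We exhibit a different obstruction, which is arithmetic and already occurs for $\varepsilon_i=\pm1$. A small rounding of the coefficients $j^{-\beta}$ makes certain binary digits of $X_n$ nearly constant over long stretches of time. We then prove that no admissible choice of coefficients and innovations gives a larger exponent of growth. For general regularly varying coefficients the critical Hölder exponent is $p(2\beta-1)/(4\beta)$.

Several ingredients have precedents. Andrews (1984) showed that discrete innovations can destroy strong mixing. For functions of a whole trajectory, arbitrarily slow ergodic averages go back to Krengel (1978), and the category method for producing all limit laws to Volný (1990). Here the function depends on one observation with a smooth density, and its Hölder exponent is the best possible. The use of the characteristic function of $(X_0,X_n)$ follows the papers that assume (1.3). The main new steps are Lemma 5.3, which bounds that function without any smoothness of $G$, and Lemma 5.7, which shows that the range of the bound is sharp.

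## 2. Main results

For a bounded Borel function $K$ and an integer $p\ge0$, define
$$W_{n,p}(K)=K(X_n)-\sum_{r=0}^pK_\infty^{(r)}(0)U_{n,r},\qquad R_{N,p}(K)=\sum_{n=1}^NW_{n,p}(K).$$
Two exponents govern the remainder:
$$\theta_p=\tfrac12\vee\bigl(1-(p+1)(\beta-\tfrac12)\bigr),\qquad \tau=\tau(\beta,\delta)=\frac{2(\beta+\delta)}{1-2\delta}.$$
The first is familiar from the smooth theory. In the second, $\delta\in[0,1/2]$ measures the regularity of the coefficients, and $\tau=\infty$ when $\delta=1/2$. We begin with the counterexamples.

**THEOREM 2.1.** *Suppose $G$ is concentrated on the integers. Let $0\le\delta<1/2$, $p\ge0$ and $s>0$ satisfy $1-\tau s>\theta_p$. Let $b_N>0$ satisfy*
$$b_N=o(N^{1-\tau s})\quad\text{and}\quad N^{\theta_p+\zeta}=O(b_N)\ \text{ for some }\zeta>0.$$
*Then there are positive nonincreasing coefficients $a_j=j^{-\beta}(1+o(j^{-\delta}))$ and a periodic $s$-Hölder function $K$ such that every probability law on $\mathbb R$ is the weak limit of a subsequence of $R_{N,p}(K)/b_N$.*

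**THEOREM 2.2.** *Suppose $G$ is concentrated on the integers. Let $0<\omega_j\to\infty$ and $0<b_N=o(N)$. Then there are nonincreasing coefficients $a_j\sim j^{-\beta}$ with*
$$0\le j^\beta a_j-1\le\omega_jj^{-1/2},\qquad j\ge1,$$
*and a continuous periodic function $K$ such that, as $N\to\infty$ through all integers,*
$$\frac1{b_N}\Bigl|\sum_{n=1}^N\bigl(K(X_n)-EK(X_0)\bigr)\Bigr|\to\infty\quad\text{in probability}.$$

For the upper bounds we use the condition
$$|a_{j+n}-a_j|\le Ca_j\Bigl(\frac nj+j^{-\delta}\Bigr)\quad\text{for all large $j$ and }1\le n\le j.\tag{$A_\delta$}$$
Regular variation implies $(A_0)$, and $(A_\delta)$ holds whenever $a_j=cj^{-\beta}(1+O(j^{-\delta}))$. For $0<s\le1$, let $\mathscr B^s$ be the class of bounded Borel functions with
$$[K]_s:=\sup_{x\in\mathbb R,\ h\ne0}|h|^{-s}\Bigl(\int_x^{x+1}|K(y+h)-K(y)|^2\,dy\Bigr)^{1/2}<\infty.$$
It contains the bounded $s$-Hölder functions.

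**THEOREM 2.3.** *Let $K$ be a bounded Borel function and $p\ge0$. Assume one of the following:*

(a) *$(A_\delta)$ holds for some $0\le\delta<1/2$, and $K\in\mathscr B^s$;*

(b) *$(A_{1/2})$ holds;*

(c) *$G$ satisfies Cramér's condition $\limsup_{|t|\to\infty}|Ee^{it\varepsilon_0}|<1$.*

*Put $\theta=\theta_p\vee(1-\tau s)$ in case (a), and $\theta=\theta_p$ otherwise. Then, for every $\zeta>0$,*
$$N^{-\theta-\zeta}R_{N,p}(K)\to0\quad\text{a.s. and in }L_2.\tag{2.1}$$
*If $(p+1)(2\beta-1)>1$ and, in case (a), also $2\tau s>1$, then*
$$N^{-1/2}R_{N,p}(K)\to_d N(0,\sigma^2),\qquad \sigma^2=\sum_{n\in\mathbb Z}EW_{0,p}(K)W_{n,p}(K)\in[0,\infty).\tag{2.2}$$

**COROLLARY 2.4.** *Let $1\le p<(2\beta-1)^{-1}$, $0\le\delta<1/2$, $0<s\le1$ and*
$$s_p=\frac{p(2\beta-1)(1-2\delta)}{4(\beta+\delta)}.$$

(i) *If $s>s_p$ and $(A_\delta)$ holds, then (1.2) holds for all $K\in\mathscr B^s$. Under (b) or (c), it holds for all bounded Borel $K$.*

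(ii) *If $s\le s_p$ and $G$ is concentrated on the integers, then (1.2) fails for some bounded $s$-Hölder $K$ and some $a_j=j^{-\beta}(1+o(j^{-\delta}))$.*

**REMARK 2.1.** The coefficients of a causal, invertible fractional ARIMA process with long memory satisfy $a_j=cj^{-\beta}(1+O(j^{-1}))$. Case (b) therefore applies to it, even with discrete innovations. Theorem 2.2 shows that the tolerance $O(j^{-1/2})$ allowed by (b) cannot be enlarged by any factor tending to infinity. Case (c) weakens (1.3), and includes every $G$ with an absolutely continuous component.

**REMARK 2.2.** The indicator of a half-line belongs to $\mathscr B^{1/2}$, and $1-\tau/2\le1-\beta<1/2$. Its remainder is thus unaffected by the obstruction, and our examples do not conflict with the conjecture of Ho and Hsing for half-lines. They show that the conjecture does not extend to general bounded $K$.

**REMARK 2.3.** The bounds of Theorem 2.3 concern a fixed bounded function. We do not determine the exact threshold for an individual law $G$ that is not integer-valued (up to scale) and violates Cramér's condition.

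Here is an informal account of the exponent $\tau$. Round the first $J$ coefficients to multiples of $1/v$. A relative error of $J^{-\delta}$ permits $v\approx J^{\beta+\delta}$. With integer innovations, these coefficients contribute nothing to $vX_n$ modulo 1. The remaining coefficients of $vX_n$ are about $J^\delta(j/J)^{-\beta}$. If they start from an integer value, one time step changes $vX_n$ modulo 1 by only about
$$\Bigl(\sum_{j>J}v^2(a_{j+1}-a_j)^2\Bigr)^{1/2}\approx J^{\delta-1/2}.$$
So $vX_n$ modulo 1 is nearly uniformly distributed, yet hardly moves during $N\approx J^{1/2-\delta}\approx v^{1/\tau}$ steps. An $s$-Hölder function can contain an oscillation of period $1/v$ and amplitude $v^{-s}$. This adds about $Nv^{-s}\approx N^{1-\tau s}$ to the partial sum and almost nothing to the coefficients $K_\infty^{(r)}(0)$.

## 3. Central and noncentral limit theorems

Following Ho and Hsing (1997), the *power rank* of $K$ is the least $m\ge1$ with $K^{(m)}_\infty(0)\ne0$. In the smooth theory it determines the normalization and the type of the limit of
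$$S_N(K)=\sum_{n=1}^N\bigl(K(X_n)-EK(X_0)\bigr).$$
We use two known facts, valid when $m(2\beta-1)<1$. First, $\sigma_{N,m}$ is asymptotic to a positive multiple of $N^{1-m(\beta-1/2)}L^m(N)$ [Ho and Hsing (1996), Lemma 6.1]. Second, $Y_{N,m}/\sigma_{N,m}$ converges in law to a multiple Wiener–Itô integral $Z_m$ [Surgailis (1983), Avram and Taqqu (1987)].

**THEOREM 3.1.** *Let $m\ge1$, $0\le\delta<1/2$ and $0<s\le1$.*

(i) *Suppose that $2\tau s>1\wedge m(2\beta-1)$, that $(A_\delta)$ holds, and that $K\in\mathscr B^s$ has power rank $m$. If $m(2\beta-1)<1$, then $S_N(K)/\sigma_{N,m}\to_dK_\infty^{(m)}(0)Z_m$. If $m(2\beta-1)>1$, then $N^{-1/2}S_N(K)$ has a centered, possibly degenerate, normal limit. Under (b) or (c), the same conclusions hold for every bounded Borel $K$ of power rank $m$.*

(ii) *Suppose that $2\tau s<1\wedge m(2\beta-1)$ and that $G$ is concentrated on the integers. For each $H\in(\theta_{m-1},1-\tau s)$ there are coefficients $a_j=j^{-\beta}(1+o(j^{-\delta}))$ and a bounded $s$-Hölder $K$ of power rank $m$ such that every probability law on $\mathbb R$ is a subsequential limit of $N^{-H}S_N(K)$.*

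In (ii), the classical normalizations do not even give tightness. For $m=1$, the exponent $H$ exceeds the Hurst index $3/2-\beta$ of $\{X_n\}$. A bounded Hölder function of a single observation can therefore increase the memory of a moving average, which is impossible for Gaussian innovations.

## 4. Empirical distribution and characteristic functions

For Gaussian $\{X_n\}$, Dehling and Taqqu (1989) studied the empirical process of $\{K(X_n)\}$ without any smoothness assumption on $K$. For general moving averages, continuity of $K$ guarantees no rate at all. Let
$$\Delta_N(K)=\sup_t\Bigl|\frac1N\sum_{n=1}^NI(K(X_n)\le t)-P\{K(X_0)\le t\}\Bigr|.$$
Since $|S_N(K)|\le2\|K\|_\infty N\Delta_N(K)$, Theorem 2.2 gives the following.

**COROLLARY 4.1.** *If $G$ is concentrated on the integers and $0<r_N\to0$, there are coefficients $a_j\sim j^{-\beta}$ and a bounded continuous $K$ such that $\Delta_N(K)/r_N\to\infty$ in probability.*

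Next let $\phi(t)=Ee^{itX_0}$ and $\phi_N(t)=N^{-1}\sum_{n\le N}e^{itX_n}$. For independent observations, $E|\phi_N(t)-\phi(t)|^2\le1/N$ at every frequency. Here consistency can break down at frequencies of polynomial size.

**THEOREM 4.2.** *Let $0\le\delta<1/2$. Under $(A_\delta)$, for every $\zeta>0$,*
$$\sup_{|t|\le N^{\tau-\zeta}}E|\phi_N(t)-\phi(t)|^2\to0.$$
*If $G$ is concentrated on the integers and $0<h_N\to\infty$, there are coefficients $a_j=j^{-\beta}(1+o(j^{-\delta}))$ for which*
$$\limsup_{N\to\infty}\ \sup_{|t|\le h_NN^\tau}E|\phi_N(t)-\phi(t)|^2=1.$$

## 5. Proofs

The positive constants $c$ and $C$ may change between occurrences, and $\|\cdot\|_2$ is the norm of $L_2(P)$. We use the uniform convergence theorem for regularly varying sequences and the relation $\sup_{j\ge J}|a_j|\sim a_J$ [Bingham, Goldie and Teugels (1987), Section 1.5].

Let $\chi(t)=Ee^{it\varepsilon_0}$ and $q(t)=1-|\chi(t)|^2=E[1-\cos t(\varepsilon_0-\varepsilon_1)]$. For some $t_0>0$,
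$$q(t)\ge ct^2\ \ (|t|\le t_0),\qquad q(t)\le Ct^2,\qquad q(t-t')\le2q(t)+2q(t').\tag{5.1}$$
Define
$$Q(u)=\sum_jq(ua_j),\qquad Q_n(u,v)=\sum_{j\in\mathbb Z}q(ua_j+va_{j+n}).$$
Since $X_n=\sum_{j\in\mathbb Z}a_{j+n}\varepsilon_{-j}$ and $|\chi|\le e^{-q/2}$,
$$|Ee^{i(uX_0+vX_n)}|\le e^{-Q_n(u,v)/2}.\tag{5.2}$$
The level-set argument in the first lemma is in the manner of Halász (1977).

**LEMMA 5.1.** *We have $c|u|-C\le Q(u)\le Cu^2$. Moreover, uniformly in $n$,*
$$\sup_v\int e^{-Q_n(u,v)/4}\,du\le C,\qquad\sup_u\int e^{-Q_n(u,v)/4}\,dv\le C.\tag{5.3}$$

**PROOF.** The upper bound for $Q$ follows from (5.1). Let $J$ be the least positive integer with $|u|\sup_{j\ge J}|a_j|\le t_0$. As $|u|\to\infty$ we have $|u|a_J\to t_0$, and so $J/|u|\to\infty$ because $\beta<1$. Thus, for large $|u|$,
$$Q(u)\ge cu^2\sum_{J<j\le2J}a_j^2\ge cJ\ge c|u|.$$

If $Q_n(u,v)\le t$ and $Q_n(u',v)\le t$, then (5.1) gives $Q(u-u')\le4t$. The set $\{u:Q_n(u,v)\le t\}$ therefore has diameter at most $C(1+t)$. Integrating its measure against $\frac14e^{-t/4}\,dt$ proves the first bound in (5.3). The second is proved in the same way. □

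In particular, $X_0$ has a bounded, infinitely differentiable density $f$. The next lemma limits the cancellation between the coefficients and their translates.

**LEMMA 5.2.** *There is $c>0$ such that, for all sufficiently large integers $J$, all $n\ge1$ and all real $w,v$,*
$$\sum_{j>J}\bigl(wa_j+v(a_{j+n}-a_j)\bigr)^2+v^2\sum_{J<j\le n}a_j^2\ \ge\ cJa_J^2\Bigl(|w|+|v|\Bigl(1\wedge\frac nJ\Bigr)\Bigr)^2.\tag{5.4}$$

**PROOF.** Put $z=v(1\wedge n/J)$. If the assertion fails, there is a sequence of parameters with $J\to\infty$ and $|w|+|z|=1$ along which the left side is $o(Ja_J^2)$. Passing to a subsequence, assume that $w\to w_*$, $z\to z_*$ and $n/J\to t\in[0,\infty]$.

Fix $\lambda>1$ and let $J'=\lfloor\lambda J\rfloor$. By the Cauchy–Schwarz inequality,
$$\frac1{Ja_J}\sum_{J<j\le J'}\bigl(wa_j+v(a_{j+n}-a_j)\bigr)\to0.$$
By regular variation, the same expression tends to $\int_1^\lambda(w_*x^{-\beta}+z_*h_t(x))\,dx$, where
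$$h_0(x)=-\beta x^{-\beta-1},\qquad h_t(x)=\frac{(x+t)^{-\beta}-x^{-\beta}}{1\wedge t}\ \ (0<t<\infty),\qquad h_\infty(x)=-x^{-\beta}.$$
For $t>0$ this is convergence of Riemann sums. For $t=0$ it follows by telescoping:
$$\sum_{J<j\le J'}(a_{j+n}-a_j)=\sum_{J'<j\le J'+n}a_j-\sum_{J<j\le J+n}a_j=na_J\bigl(\lambda^{-\beta}-1+o(1)\bigr).$$

As $\lambda$ is arbitrary, $w_*+z_*x^\beta h_t(x)=0$ for all $x>1$. If $t<\infty$, the function $x^\beta h_t(x)$ is nonzero and tends to $0$ at infinity, so $w_*=z_*=0$. If $t=\infty$, the second term in (5.4) is eventually at least $cz^2Ja_J^2$. Hence $z_*=0$, and then $w_*=0$. Both cases contradict $|w_*|+|z_*|=1$. □

**LEMMA 5.3.** *Write $T=|u|\vee|v|$ and $S=1\vee(|u|\wedge|v|)$. Suppose $(A_\delta)$ holds with $0\le\delta\le1/2$, and let $\eta>0$. There are $c,T_0>0$ such that, for all $n\ge1$ and $T\ge T_0$,*
$$Q_n(u,v)\ge c\min\bigl\{T^{1/2},\ n^2S^{-2(1+\eta)/\tau}\bigr\},\tag{5.5}$$
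*where $1/\infty=0$. If instead Cramér's condition holds, then $Q_n(u,v)\ge c(n\wedge T^{1/3})-C$.*

**PROOF.** Put $w=u+v$, so that $ua_j+va_{j+n}=wa_j+v(a_{j+n}-a_j)$. Define
$$\Lambda(J)=|w|+|v|(1\wedge n/J),\qquad\Psi(J)=a_J\bigl(\Lambda(J)+|v|J^{-\delta}\bigr).$$
Apply $(A_\delta)$ when $n\le j$, and the bound $a_{j+n}\le Ca_j$ when $n>j$. This gives constants $C_0,J_0$, independent of $n,u,v$, such that for $J\ge J_0$,
$$|ua_j+va_{j+n}|\le C_0\Psi(J)\quad(j>J),\qquad|va_j|\le C_0\Psi(J)\quad(J<j\le n).\tag{5.6}$$
Enlarge $J_0$ so that $a_J>0$ and (5.4) holds for $J\ge J_0$.

Now let $J\ge J_0$ be the least integer with $C_0\Psi(J)\le t_0$. Since $T\le|w|+|v|$, we have $\Psi(J)\ge Ta_JJ^{-\delta}\ge cTJ^{-2}$. Hence $J\ge cT^{1/2}$. For large $T_0$ this forces $J>J_0$, and minimality gives
$$\Psi(J)\ge c\Psi(J-1)\ge c.$$
In the sum defining $Q_n$, retain the indices $j>J$ and $J-n<j\le0$. By (5.6), the corresponding arguments of $q$ lie in $[-t_0,t_0]$. So (5.1) and (5.4) yield
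$$Q_n(u,v)\ge cJa_J^2\Lambda(J)^2.\tag{5.7}$$

If $|v|J^{-\delta}\le2\Lambda(J)$, then $a_J\Lambda(J)\ge c$, and (5.7) gives $Q_n\ge cJ\ge cT^{1/2}$.

Suppose instead that $|v|J^{-\delta}>2\Lambda(J)$. Then $n<J$, $|w|<|v|/2$ and $|v|a_JJ^{-\delta}\ge c$. By (5.7),
$$Q_n(u,v)\ge cJ(a_J|v|n/J)^2\ge cn^2J^{-(1-2\delta)}.$$
Also $|u|>|v|/2$, so $|v|\le2S$ and $a_JJ^{-\delta}\ge c/S$. Regular variation now gives $J\le CS^{(1+\eta)/(\beta+\delta)}$, which proves (5.5).

Under Cramér's condition, $q(t)\ge c(t^2\wedge1)$ for all $t$. If $|v|\ge T^{1/3}$, then, since $a_j\ge1/j$ for large $j$,
$$Q_n(u,v)\ge\sum_{j=1}^nq(va_j)\ge c(n\wedge T^{1/3})-C.$$
If $|v|<T^{1/3}$, we may assume $T\ge1$, so that $|u|=T$. Then (5.1) and Lemma 5.1 give $Q_n(u,v)\ge Q(u)/2-Q(v)\ge cT-CT^{2/3}$, which suffices. □

Fix a real, even Schwartz function $\psi$ whose Fourier transform satisfies $0\le\hat\psi\le1$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $T\ge1$ put
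$$\Pi_TK(x)=\int K(x-y/T)\psi(y)\,dy,\qquad\Pi_\infty K=K.$$
We also use the truncation $K^{[\ell]}=KI_{[-\ell,\ell]}$. Since $|K-K^{[\ell]}|(x)\le\|K\|_\infty|x|/\ell$,
$$\|\Pi_T(K-K^{[\ell]})(X_0)\|_2\le C\|K\|_\infty/\ell,\qquad1\le T\le\infty.\tag{5.8}$$

**LEMMA 5.4.** *Let $K$ be bounded and Borel, and let $r\ge0$. Then $K_\infty$ is infinitely differentiable, $\|K_\infty^{(r)}\|_\infty\le C\|K\|_\infty$, and $\int|f^{(r)}|<\infty$. Uniformly in $T\ge1$ and $n\in\mathbb Z$,*
$$\bigl|E[(K-\Pi_TK)(X_0)U_{n,r}]\bigr|+\bigl\|(K-\Pi_TK)_\infty^{(r)}\bigr\|_\infty\le C\|K\|_\infty e^{-cT}.\tag{5.9}$$

**PROOF.** Assume $\|K\|_\infty\le1$. Expand $U_{n,r}$ and use independence, $q\le1$ and $|E\varepsilon_0e^{it\varepsilon_0}|\le C|t|$. This gives
$$|E[e^{iuX_0}U_{n,r}]|\le\Bigl(C|u|\sum_j|a_ja_{j+n}|\Bigr)^re^{(r-Q(u))/2}\le Ce^{-c|u|}.$$
The Fourier transform of $K^{[\ell]}-\Pi_TK^{[\ell]}$ vanishes on $[-T,T]$. By Plancherel's theorem and (5.8), the first term in (5.9) is at most $C(\ell^{1/2}e^{-cT}+\ell^{-1})$. Taking $\ell=e^{cT}$ gives the required bound.

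Applying this with $r=0$ to the translates of $K$, we get $\|(K-\Pi_TK)_\infty\|_\infty\le Ce^{-cT}$. The function $g_T=(\Pi_{2T}K-\Pi_TK)_\infty$ satisfies $g_T=\Pi_{4T}g_T$. Therefore
$$\|g_T^{(r)}\|_\infty\le CT^r\|g_T\|_\infty\le CT^re^{-cT}.$$
The series $(K-\Pi_TK)_\infty=\sum_{k\ge0}g_{2^kT}$ can thus be differentiated termwise, which completes (5.9).

The case $T=1$ gives $\|K_\infty^{(r)}\|_\infty\le C$. For compactly supported $K$ we have $K_\infty^{(r)}(0)=(-1)^r\int Kf^{(r)}$, and so $\int|f^{(r)}|\le C$. □

Let $C_b^\infty$ denote the functions that are bounded together with all their derivatives, and put $|K|_m=\max_{r\le m}\|K^{(r)}\|_\infty$. Write $E_j=E(\,\cdot\mid\varepsilon_{-i},\,i>j)$ and $D_j=E_{j-1}-E_j$. The next lemma is a version of the martingale estimates of Ho and Hsing (1996, 1997) and Wu (2003, 2006). We prove it because we need the dependence on $K$.

**LEMMA 5.5.** *Let $0<\alpha<\beta\wedge(p+1)(\beta-1/2)$, with $\alpha\ne1/2$. For $K\in C_b^\infty$ and $j,n\ge1$,*
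$$\|D_jW_{0,p}(K)\|_2\le C|K|_{p+2}\,j^{-1/2-\alpha},\tag{5.10}$$
$$|EW_{0,p}(K)W_{n,p}(K)|\le C|K|_{p+2}^2\,n^{-\min(2\alpha,\,1/2+\alpha)}.\tag{5.11}$$

**PROOF.** Put $\xi_j=a_j\varepsilon_{-j}$ and $W_{0,-1}(K)=K(X_0)$. By Taylor's formula,
$$K(X_0)=K(X_0-\xi_j)+\xi_jK'(X_0-\xi_j)+O(|K|_2\,\xi_j^2).$$
The operator $D_j$ annihilates the first term. It maps the second to $\xi_jE_jK'(X_0-\xi_j)$, which differs from $\xi_jE_jK'(X_0)$ by at most $|K|_2|\xi_j|E|\xi_j|$. Also $D_jU_{0,r}=\xi_jE_jU_{0,r-1}$ for $r\ge1$. Using the fourth moment, we obtain
$$\|D_jW_{0,p}(K)\|_2\le C|a_j|\,\|E_jW_{0,p-1}(K')\|_2+C|K|_2\,a_j^2,\qquad p\ge0.\tag{5.12}$$
For $p\ge0$ the variable $W_{0,p}(K)$ is centered, so
$$\|E_jW_{0,p}(K)\|_2^2=\sum_{i>j}\|D_iW_{0,p}(K)\|_2^2.\tag{5.13}$$

Fix $0<d<\beta-1/2$, so that $|a_j|\le Cj^{-1/2-d}$, and put $d_p=\min\{(p+1)d,\,1/2+d\}$. Starting from $\|E_jW_{0,-1}(K)\|_2\le|K|_0$, induction with (5.12) and (5.13) gives
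$$\|D_jW_{0,p}(K)\|_2\le C|K|_{p+2}j^{-1/2-d_p},\qquad\|E_jW_{0,p}(K)\|_2\le C|K|_{p+2}j^{-d_p}.$$
Choosing $d$ with $d_p\ge\alpha$ proves (5.10). By orthogonality and stationarity, the left side of (5.11) is at most $C|K|_{p+2}^2\sum_{j\ge1}[j(j+n)]^{-1/2-\alpha}$. Splitting this sum at $j=n$ proves (5.11). □

**LEMMA 5.6.** *Under the assumptions of Theorem 2.3, put $\mu=\min\{(p+1)(2\beta-1),\,2\tau s\}$, omitting the second entry in cases (b) and (c). Then*
$$|EW_{0,p}(K)W_{n,p}(K)|\le Cn^{-\gamma},\qquad n\ge1,\tag{5.14}$$
*for every $0<\gamma<\mu\wedge1$. If $\mu>1$, then (5.14) holds for some $\gamma>1$. The constants depend on $K$ only through upper bounds for $\|K\|_\infty$ and, in case (a), $[K]_s$.*

**PROOF.** We may assume that $\|K\|_\infty\le1$ and that $n$ is large. Fix $0<\eta<1/2$ and set $A=n^\eta$. Set $B=n^{\tau/(1+2\eta)}$ in case (a), and $B=\infty$ otherwise. Then $A\le B$, because $\tau>1$. By Lemma 5.3, for some $c>0$,
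$$Q_n\ge n^c\quad\text{on}\quad\Omega_n=\{(u,v):|u|\vee|v|\ge A,\ |u|\wedge|v|\le2B\}.\tag{5.15}$$

Write $K_{\rm lo}=\Pi_AK$ and $K_{\rm hi}=K-\Pi_BK$, and consider the quadratic form
$$\Gamma_n(K)=EK(X_0)K(X_n)-EK_{\rm lo}(X_0)K_{\rm lo}(X_n)-EK_{\rm hi}(X_0)K_{\rm hi}(X_n).$$
For a Schwartz function $g$, Fourier inversion gives
$$\Gamma_n(g)=\frac1{4\pi^2}\iint\hat g(u)\hat g(v)\,m(u,v)\,Ee^{i(uX_0+vX_n)}\,du\,dv,$$
where
$$m(u,v)=1-\hat\psi(u/A)\hat\psi(v/A)-\bigl(1-\hat\psi(u/B)\bigr)\bigl(1-\hat\psi(v/B)\bigr).$$
This multiplier is bounded by $1$ in absolute value and vanishes outside $\Omega_n$. From (5.2), (5.15), (5.3) and $2|\hat g(u)\hat g(v)|\le|\hat g(u)|^2+|\hat g(v)|^2$, we get
$$|\Gamma_n(g)|\le Ce^{-n^c/4}\int g^2(x)\,dx.$$
Since $f$ is bounded, $\Gamma_n$ is continuous on $L_2(dx)$, and the bound extends to that space. Apply it to $g=K^{[\ell]}$ with $\ell=n^2$. By (5.8),
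$$|\Gamma_n(K)|\le C\bigl(n^2e^{-n^c/4}+n^{-2}\bigr)\le Cn^{-2}.\tag{5.16}$$

Next put $V_n=\sum_{r\le p}(K_{\rm lo})_\infty^{(r)}(0)U_{n,r}$. By Lemma 5.4 and stationarity, each of
$$\|W_{n,p}(K)-(K(X_n)-V_n)\|_2,\qquad E[(K-K_{\rm lo})(X_0)V_n],\qquad E[(K-K_{\rm lo})(X_n)V_0]$$
is $O(e^{-cA})$. Expanding the products and using (5.16), we find
$$EW_{0,p}(K)W_{n,p}(K)=EW_{0,p}(K_{\rm lo})W_{n,p}(K_{\rm lo})+EK_{\rm hi}(X_0)K_{\rm hi}(X_n)+O(n^{-2}).\tag{5.17}$$
As $|K_{\rm lo}|_{p+2}\le CA^{p+2}$, Lemma 5.5 bounds the first term on the right by
$$Cn^{(2p+4)\eta-\min(2\alpha,\,1/2+\alpha)}.$$

The second term vanishes in cases (b) and (c). In case (a), note that $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}f\le1+\int|f'|<\infty$. Hence $\|K(X_0)-K(X_0-h)\|_2\le C[K]_s|h|^s$, and Minkowski's inequality gives $\|K_{\rm hi}(X_0)\|_2\le C[K]_sB^{-s}$. The second term in (5.17) is therefore $O(n^{-2\tau s/(1+2\eta)})$.

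If $\gamma<\mu\wedge1$, choose $\alpha$ with $\gamma<2\alpha<\mu\wedge1$ and then take $\eta$ small. If $\mu>1$, choose an admissible $\alpha>1/2$ and again take $\eta$ small. □

**PROOF OF THEOREM 2.3.** We have $\theta=1-(\mu\wedge1)/2$. Summing (5.14) gives $\|R_{N,p}(K)\|_2\le CN^{\theta+\zeta/2}$. Splitting $\{1,\dots,N\}$ into dyadic blocks and using stationarity and $\theta\ge1/2$, we get
$$\Bigl\|\max_{N\le2^k}|R_{N,p}(K)|\Bigr\|_2\le\sum_{i=0}^k2^{(k-i)/2}\|R_{2^i,p}(K)\|_2\le C2^{k(\theta+\zeta/2)}.$$
Chebyshev's inequality and the Borel–Cantelli lemma now give (2.1).

For (2.2) we use the theorem of Hannan (1973, 1979) in the following form. Let $W_n$ be a fixed centered, square-integrable function of $(\varepsilon_{n-1},\varepsilon_{n-2},\dots)$ with $\sum_j\|D_jW_0\|_2<\infty$. Then $N^{-1/2}\sum_{n\le N}W_n$ converges in law to $N(0,\sum_{n\in\mathbb Z}EW_0W_n)$. By (5.10) with $\alpha>1/2$, this proves (2.2) for each $\Pi_TK$, $T<\infty$.

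The sup norms of $\Pi_TK$ and $K-\Pi_TK$ are bounded uniformly in $T$. In case (a), so are their seminorms $[\,\cdot\,]_s$, by Minkowski's inequality. Thus (5.14) holds for these functions with a common $C$ and a common $\gamma>1$. As $T\to\infty$, $\Pi_TK\to K$ boundedly and almost everywhere, so (5.9) gives $\|W_{0,p}(K-\Pi_TK)\|_2\to0$. Dominated convergence in the covariance series shows that
$$\sup_NN^{-1}ER_{N,p}(K-\Pi_TK)^2\to0,$$
and that the limiting variance for $\Pi_TK$ tends to $\sigma^2$. This proves (2.2). □

We turn to the examples. Let $v_1<v_2<\cdots$ be positive integer powers of 2, and let $M_k,N_k$ be positive integers. Put $J_0=0$ and $J_k=(v_k/M_k)^{1/\beta}$; these need not be integers. Assume that
$$J_k\ge J_{k-1}+1,\qquad\frac{N_kM_k}{\sqrt{J_k}}\le\frac1k,\qquad v_{k-1}J_k^{1/2-\beta}\le\frac1{(k+1)!},\tag{5.18}$$
the last condition being imposed for $k\ge2$. Define
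$$a_j=\lceil v_kj^{-\beta}\rceil/v_k,\qquad J_{k-1}<j\le J_k.\tag{5.19}$$
This sequence is positive and nonincreasing, since it rounds a decreasing sequence upward on successively finer nested grids. For $J_{k-1}<j\le J_k$,
$$0\le j^\beta a_j-1\le j^\beta/v_k=(j/J_k)^\beta/M_k.\tag{5.20}$$
We always take $M_k\to\infty$, so that $a_j\sim j^{-\beta}$ and the preceding lemmas apply. By Lemma 5.1, $\phi(2\pi lv_k)\to0$ for each integer $l\ne0$. Hence $v_kX_0$ modulo 1 converges in law to a variable $\mathcal U$ uniform on $[0,1]$.

**LEMMA 5.7.** *Suppose $G$ is concentrated on the integers and (5.18) and (5.19) hold. For each Lipschitz function $g$ of period 1,*
$$\max_{1\le n\le N_k}\|g(v_kX_n)-g(v_kX_0)\|_2\le C_g/k.$$

**PROOF.** Write $v,M,J$ for $v_k,M_k,J_k$. For $j\in\mathbb Z$ define
$$y_j=\begin{cases}M,&j\le J,\\ vj^{-\beta},&j>J,\end{cases}\qquad z_j=v(a_j-j^{-\beta})I(j>J),\qquad m_j=va_j-y_j-z_j.$$
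Since $v_l$ divides $v$ for $l\le k$, every $m_j$ is an integer. Moreover, $m_j=-M$ for $j\le0$ and $m_j=0$ for $j>J$. Thus $\sum_j(m_{j+n}-m_j)\varepsilon_{-j}$ is a finite sum of integers, and
$$v(X_n-X_0)\equiv\sum_{j\in\mathbb Z}(y_{j+n}-y_j+z_{j+n}-z_j)\varepsilon_{-j}\pmod 1.\tag{5.21}$$
The two formulas for $y_j$ agree at $J$, because $vJ^{-\beta}=M$. Therefore
$$\sum_j(y_{j+1}-y_j)^2\le\int_J^\infty(\beta vx^{-\beta-1})^2\,dx\le M^2/J.$$
Also $v_l\ge J_l^\beta$, so (5.18) gives
$$\Bigl(\sum_jz_j^2\Bigr)^{1/2}\le\sum_{l>k}\frac{v_k\sqrt{J_l}}{v_l}\le\sum_{l>k}v_{l-1}J_l^{1/2-\beta}\le\frac1k.$$
For $n\le N_k$, the right side of (5.21) consequently has $L_2$ norm at most
$$\|\varepsilon_0\|_2\bigl(nM/\sqrt J+2/k\bigr)\le3\|\varepsilon_0\|_2/k.\qquad\square$$

**PROOF OF THEOREM 2.1.** We choose the $v_k$ successively, and set
$$M_k=k\bigl\lceil v_k^{\delta/(\beta+\delta)}\bigr\rceil,\qquad N_k=\bigl\lfloor\sqrt{J_k}/(kM_k)\bigr\rfloor.$$
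For fixed $k$, as $v_k\to\infty$,
$$J_k\asymp v_k^{1/(\beta+\delta)},\qquad N_k\asymp v_k^{1/\tau},\tag{5.22}$$
with constants depending on $k$. Since $b_N=o(N^{1-\tau s})$, we can take $v_k$ so large that (5.18) holds, $N_k\ge k$, and
$$v_k^s\,b_{N_k}/N_k\le1/k.\tag{5.23}$$
We have $J_k\le v_k^{1/(\beta+\delta)}$, and so $M_k\ge kJ_k^\delta$. By (5.20), $0\le j^\beta a_j-1\le j^{-\delta}/k$ on the $k$th block. The coefficients thus have the required form.

Let $\mathscr H$ be the Banach space obtained by closing the smooth functions of period 1 in the norm
$$\|K\|_\infty+\sup_{x\ne y}\frac{|K(x)-K(y)|}{|x-y|^s}.$$
Let $K_0$ and $g$ be smooth functions of period 1 with $\int_0^1g=0$, and put
$$g_k(x)=g(v_kx),\qquad K_k=K_0+(b_{N_k}/N_k)\,g_k.$$
By (5.23), $K_k\to K_0$ in $\mathscr H$.

The frequencies of $g_k$ are nonzero multiples of $2\pi v_k$, so $\Pi_{v_k}g_k=0$. Hence (5.9) gives $(g_k)_\infty^{(r)}(0)\to0$ for each $r\le p$. We also have $\|Y_{N,r}\|_2\le CN$, and $\|R_{N,p}(K_0)\|_2=o(b_N)$ by (5.11) and the lower bound on $b_N$. Lemma 5.7 now yields
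$$\frac{R_{N_k,p}(K_k)}{b_{N_k}}=\frac1{N_k}\sum_{n=1}^{N_k}g(v_kX_n)+o_P(1)=g(v_kX_0)+o_P(1)\to_dg(\mathcal U).\tag{5.24}$$

The laws of the variables $g(\mathcal U)$ are weakly dense among all probability laws. Indeed, any quantile function can be approximated in measure by smooth functions with compact support in $(0,1)$. The integral can then be made zero by adding a bump supported on an arbitrarily short interval.

Let $\{\nu_i\}$ be a countable set of laws that is dense in the Lévy metric. Let $O_{i,l}$ consist of those $K\in\mathscr H$ for which, for some $N\ge l$, the law of $R_{N,p}(K)/b_N$ is at distance less than $1/l$ from $\nu_i$. This set is open, because $K\mapsto R_{N,p}(K)$ is continuous from $\mathscr H$ to $L_2$ by Lemma 5.4. It is dense by (5.24).

By Baire's theorem, some $K$ belongs to every $O_{i,l}$. For this $K$, the set of subsequential limit laws is closed and contains every $\nu_i$. It therefore contains every law. □

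**PROOF OF THEOREM 2.2.** Put $N_0=0$ and choose $N_1<N_2<\cdots$ such that $b_N/N\le1/(k+2)!$ for all $N>N_k$. Set
$$\rho_k=2kN_k,\qquad M_k=\bigl\lceil v_k^{1/(2\beta+1)}/\rho_k\bigr\rceil.$$
For fixed $k$, as $v_k\to\infty$, both $M_k$ and $J_k$ tend to infinity, and
$$\sqrt{J_k}/M_k\to\rho_k^{1+1/(2\beta)}\in(\rho_k,\rho_k^2).$$
Since $\omega_j\to\infty$, we also have $\max_{1\le j\le J}(j/J)^{\beta+1/2}/\omega_j\to0$ as $J\to\infty$. We can therefore choose the $v_k$ successively so that (5.18) holds, $M_k\ge k$, and
$$\frac{(j/J_k)^\beta}{M_k}=j^{-1/2}\Bigl(\frac j{J_k}\Bigr)^{\beta+1/2}\frac{\sqrt{J_k}}{M_k}\le\omega_jj^{-1/2},\qquad1\le j\le J_k.$$
By (5.20), the coefficients are as required. Define
$$K(x)=\sum_{l\ge1}\frac{\cos(2\pi v_lx)}{l!}.$$

Let $N_{k-1}<N\le N_k$ with $k\ge2$. We split $k!\,S_N(K)/N$ according to the index $l$.

- The terms with $l>k$ contribute $O(1/k)$.
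- By Lemma 5.7, the term $l=k$ contributes $\cos(2\pi v_kX_0)$, up to its centering constant and an error $O(1/k)$ in $L_2$.
- In the terms with $l<k$, replace $X_n$ by $\sum_{j\le J_k}a_{j+n}\varepsilon_{-j}$. By (5.18), the resulting error in $L_2$ is at most $Ck!\,v_{k-1}J_k^{1/2-\beta}\le C/k$.

It follows that
$$\bigl\|k!\,S_N(K)/N-\Xi_N-\cos(2\pi v_kX_0)\bigr\|_2\le C/k,\tag{5.25}$$
where $\Xi_N$ is a function of $\{\varepsilon_{-j}:j\le J_k\}$.

Since $v_ka_j$ is an integer for $j\le J_k$, the variable $\cos(2\pi v_kX_0)$ depends only on $\{\varepsilon_{-j}:j>J_k\}$. It is therefore independent of $\Xi_N$. Its distribution function converges uniformly to the continuous distribution function of $\cos(2\pi\mathcal U)$. Hence
$$P\{|\Xi_N+\cos(2\pi v_kX_0)|\le2k^{-1/2}\}\le\sup_xP\{|x+\cos(2\pi v_kX_0)|\le2k^{-1/2}\}\to0.$$
Together with (5.25), this shows that, with probability tending to 1,
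$$|S_N(K)|\ge\frac N{k!\sqrt k}\ge\sqrt k\,b_N.$$
As $k\to\infty$ with $N$, the theorem follows. □

**PROOF OF COROLLARY 2.4.** Put $H_p=1-p(\beta-1/2)$, the index of regular variation of $\sigma_{N,p}$. Then $\theta_p<H_p$, and $s>s_p$ is equivalent to $1-\tau s<H_p$. Part (i) follows from (2.1), with any $\lambda<H_p-\theta$.

If $s\le s_p$, apply Theorem 2.1 with $b_N=N^{H_p}/\log(N+1)$. For the resulting coefficients, $\sigma_{N,p}\asymp N^{H_p}$. Thus (1.2) would force $R_{N,p}(K)/b_N\to0$ a.s., contradicting that theorem. □

**PROOF OF THEOREM 3.1.** If $K$ has power rank $m$, then
$$S_N(K)=R_{N,m-1}(K)=K_\infty^{(m)}(0)Y_{N,m}+R_{N,m}(K).$$
Part (i) follows from Corollary 2.4 with $p=m$ when $m(2\beta-1)<1$, and from (2.2) with $p=m-1$ when $m(2\beta-1)>1$.

For (ii), take the coefficients and a function $K_1$ from Theorem 2.1, with $p=m-1$ and $b_N=N^H$. The functions $f',\dots,f^{(m)}$ are linearly independent, as their Fourier transforms near the origin show. Hence the map $g\mapsto(g_\infty^{(r)}(0))_{1\le r\le m}$ takes the smooth compactly supported functions onto $\mathbb R^m$. Choose such a $g$ so that $K=K_1+g$ has power rank $m$. Then
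$$S_N(K)=R_{N,m-1}(K_1)+R_{N,m-1}(g),$$
and the last term is $o_P(N^H)$ by (5.11). □

**PROOF OF THEOREM 4.2.** For $|t|\le\log N$, apply (5.11) with $p=0$ to $\cos tx$ and $\sin tx$. This bounds the mean squared error by $C(1+\log N)^4N^{-c}$.

For $\log N<|t|\le N^{\tau-\zeta}$, apply (5.5) with $\eta<\zeta/\tau$. It shows that $Q_n(-t,t)\to\infty$ uniformly over these $t$ and over $n\ge N/\log N$. By (5.2), uniformly in these $t$,
$$E|\phi_N(t)-\phi(t)|^2\le E|\phi_N(t)|^2\le\frac1N+\frac2N\sum_{n=1}^{N-1}e^{-Q_n(-t,t)/2}\to0.$$

For the second assertion, choose $M_k$ and $N_k$ as in the proof of Theorem 2.1. Replace (5.23) by the requirement $2\pi v_k\le h_{N_k}N_k^\tau$, which holds for large $v_k$ by (5.22). Lemma 5.7 gives $\phi_{N_k}(2\pi v_k)-e^{2\pi iv_kX_0}\to0$ in $L_2$, while $\phi(2\pi v_k)\to0$. The mean squared error at $t=2\pi v_k$, $N=N_k$ therefore tends to 1, and it never exceeds 1. □
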